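\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark}}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\trn}{^{\scriptscriptstyle\top}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\NB}{\overline{\mathcal{N}}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\xa}{x_{\mathrm{a}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cin}{\mathsf{in}}
\newcommand{\cout}{\mathsf{out}}
\allowdisplaybreaks

\begin{document}

\title{Exact rate limits for weighted average consensus in infinite networks with balanced diffusive coupling}
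\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast countably many single integrators on a connected, locally finite, undirected graph can agree on an average with prescribed summable weights. The protocols are diffusive and balanced, with nonnegative gains that sum to at most $\sigma$ for each variable. They may be time-varying and state-dependent, and may use finitely many variables per agent. For $1<p<\infty$, the supremum of the exponential rates in the weighted $\ell^p$-norm is \emph{exactly} $\sigma(1-\theta^{\min\{1/p,1-1/p\}})$, where $\theta$ is the infimum of the spectral radii of the gain operators of leader-follower networks on the graph. Thus a small-gain condition is \emph{necessary and sufficient} for exponential consensus. For $p=1$ and $p=\infty$, no such protocol reduces the worst-case error at any time. We apply the formula to linear agents, to protocols without auxiliary variables, and to the choice of an optimal graph of bounded degree.
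\end{abstract}

\section{Introduction}

A network whose size is large and uncertain is often modeled as a network of infinitely many agents. Such agents cannot all have the same share in an average. One therefore fixes weights $\alpha_i>0$ with $\sum_i\alpha_i=1$ and asks the agents to agree on $\xa=\sum_i\alpha_ix_i$.

In~\cite{NMKZ}, Noroozi, Mironchenko, Kawan and Zamani extend the small-gain theorem of~\cite{KMS} to exponential input-to-state stability (eISS) with respect to closed sets, and apply it to this problem. For diffusive coupling on a locally finite graph, they state conditions for the estimate
\begin{equation}\label{eq:source}
 \sum_i\alpha_i|x_i(t)-\xa(t)|\le M\rme^{-at}\sum_i\alpha_i|x_i(0)-\xa(0)|,
\end{equation}
and they point out that it gives no direct control of the supremum of the errors. This raises the question of which norms and which rates $a$ are within reach if the coupling is designed as well as possible.

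For finite networks, limitations of local feedback are studied in~\cite{BJMP,TBS}, and the fastest reversible Markov chain on a graph is estimated through vertex conductance in~\cite{OZ}. Auxiliary variables, or \emph{lifts} of Markov chains, can accelerate convergence~\cite{DHN}. In~\cite{CLP} it is shown that the mixing time of the best lift is the inverse conductance up to a logarithmic factor. Lifts are used for distributed averaging in~\cite{JSS}, and their design constraints are compared in~\cite{ATS}. These bounds involve the diameter, the number of nodes or the smallest weight, or else they are one-sided.

On infinite state spaces, Cheeger inequalities decide whether a given reversible chain has a spectral gap~\cite{LS}; see~\cite{FS} for graphs with summable weights. Limits on acceleration by lifting are proved in~\cite{EL,GRW}. To our knowledge, the exact optimal rate for a given infinite graph and given weights has not been determined.

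In this paper we determine it for every connected, locally finite, undirected graph, every weight sequence and every $p\in[1,\infty]$, within the class of balanced diffusive protocols with nonnegative gains and a fixed gain budget. The graph and the weights enter through one number, the infimum $\theta$ of the spectral radii of a family of gain operators. The lower bound on the error holds at every time, with constant one, even if the gains are scheduled with full knowledge of the initial state. Linear time-invariant protocols come arbitrarily close to the resulting rate.

Our construction borrows two ideas: auxiliary variables are arranged along paths, as in~\cite{CLP}, and all paths pass through one hub, as in~\cite{JSS}. The feedback through the hub can create slow modes. We remove them by shaping the distribution of the round-trip time, while keeping the prescribed weights exact and the number of variables per agent bounded.

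We give three applications. For identical linear agents $\dot x_i=Ax_i+u_i$, a protocol in our class can achieve~\eqref{eq:source} only if $A$ is already Hurwitz. For $1<p<\infty$, auxiliary variables are not needed to obtain some positive rate. Finally, one explicit tree is optimal among all graphs of degree at most $d\ge3$, for all nonincreasing weights at once. For $\alpha_i\propto1/(i\log^2(i+1))$, no graph of bounded degree gives a positive rate.

Sections~\ref{sec:prelim} and~\ref{sec:rate} define the protocols and the optimal rate. The gain operator is studied in Section~\ref{sec:gain}, and the main theorem is proved in Section~\ref{sec:main}. Sections~\ref{sec:appl} and~\ref{sec:concl} contain applications and conclusions. Auxiliary proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $\N=\{1,2,\ldots\}$. For positive weights $\mu$ on a countable set, $\ell^p(\mu)$ has the norm $|v|_{p,\mu}=(\sum_i\mu_i|v_i|^p)^{1/p}$, with $|v|_{\infty,\mu}=\sup_i|v_i|$. We put $\langle u,v\rangle_\mu=\sum_i\mu_iu_iv_i$ and $\mu(F)=\sum_{i\in F}\mu_i$. The conjugate exponent of $p$ is $p'$, and
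\[
 \bar p:=\max\{p,p'\}.
\]
The indicator of $F$ is $\one_F$, and $\one$ is the vector of ones. Inequalities, powers and positive parts of vectors are componentwise. Spectra are taken in the complexification, and $r(\cdot)$ is the spectral radius.

If a nonnegative matrix $K$ has row sums at most one, then Jensen's inequality shows that
\begin{equation}\label{eq:jensen}
 \mu\trn K\le c\,\mu\trn\quad\Longrightarrow\quad\|K\|_{\ell^p(\mu)}\le c^{1/p}.
\end{equation}
For a bounded block triangular operator with finitely many blocks, the spectral radius is at most the largest spectral radius of a diagonal block.

\subsection{Balanced diffusive protocols}

Throughout, $G$ is a connected, locally finite, undirected graph on $\N$. The neighbors of $i$ form the set $\NC_i$, and $\NB_i:=\NC_i\cup\{i\}$. We fix weights $\alpha_i>0$ with sum one and a gain budget $\sigma>0$.

Each agent owns finitely many scalar variables, called \emph{cells}. A cell $\xi$ has an owner $\iota(\xi)$, a value $w_\xi$ and a weight $\pi_\xi>0$, where $\sum_{\iota(\xi)=i}\pi_\xi=\alpha_i$. The state of agent $i$ is
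\[
 x_i:=\frac1{\alpha_i}\sum_{\iota(\xi)=i}\pi_\xi w_\xi .
\]
We identify a vector $v$ indexed by agents with the vector $(v_{\iota(\xi)})$ indexed by cells. This preserves all weighted norms.

A nonnegative matrix $P$ indexed by cells is \emph{admissible} if
\[
 P\one=\one,\quad \pi\trn P=\pi\trn,\quad P_{\xi\zeta}=0\ \text{ for }\iota(\zeta)\notin\NB_{\iota(\xi)}.
\]
These conditions express the gain budget, balance and locality. The adjoint $P^*_{\xi\zeta}=\pi_\zeta P_{\zeta\xi}/\pi_\xi$ is then admissible as well. By~\eqref{eq:jensen}, both matrices are contractions on every $\ell^p(\pi)$.

\begin{definition}\label{def:protocol}
A \emph{protocol} consists of weighted cells and a rule that assigns to each $x^0\in\ell^\infty$ admissible matrices $P(t)$, $t\ge0$, with measurable entries. The cells evolve by
\begin{equation}\label{eq:dyn}
 \dot w_\xi=\sigma\sum_\zeta P_{\xi\zeta}(t)(w_\zeta-w_\xi),\quad w_\xi(0)=x^0_{\iota(\xi)}.
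\end{equation}
It is \emph{time-invariant} if $P$ depends neither on $t$ nor on $x^0$.
\end{definition}

State-dependent gains are covered by evaluating them along the solution. For scalar single integrators, the coupling of~\cite{NMKZ} is the case of one cell per agent and $P_{ij}=\alpha_ja_{ij}$ for $j\in\NC_i$, where $0<a_{ij}=a_{ji}\le1$.

We consider solutions that are componentwise absolutely continuous and bounded in $\ell^\infty$ on bounded intervals. Picard iteration for $\rme^{\sigma t}w(t)$ shows that there is exactly one, namely
\begin{equation}\label{eq:poisson}
 w(t)=\mathbb E\bigl[P(t_{\mathsf k})\cdots P(t_1)\bigr]w(0).
\end{equation}
Here $t_1<\dots<t_{\mathsf k}$ are the points in $[0,t]$ of a Poisson process of intensity $\sigma$. In particular, $\xa=\langle\one,x(t)\rangle_\alpha=\langle\one,w(t)\rangle_\pi$ is constant in time.

\section{Exponential consensus}\label{sec:rate}

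\begin{definition}
The \emph{worst-case error} of a protocol is
\[
 E_p(t):=\sup_{x^0\in\ell^\infty\setminus\R\one}\frac{|x(t)-\xa\one|_{p,\alpha}}{|x^0-\xa\one|_{p,\alpha}} .
\]
The protocol \emph{achieves the rate} $a$ if $\sup_{t\ge0}\rme^{at}E_p(t)<\infty$. The \emph{optimal rate} $a_p^*$ is the supremum of the rates achieved by protocols.
\end{definition}

Jensen's inequality gives $|x-\xa\one|_{p,\alpha}\le|w-\xa\one|_{p,\pi}$, with equality at $t=0$. Hence $E_p(t)\le1$ and $a_p^*\ge0$. Estimate~\eqref{eq:source} is the case $p=1$.

\begin{remark}\label{rem:iss}
Let $\A=\R\one$ and $\Pi w=\langle\one,w\rangle_\pi\one$. The distance $|w|_\A$ of $w$ to $\A$ in $\ell^p(\pi)$ satisfies $|w|_\A\le|w-\Pi w|_{p,\pi}\le2|w|_\A$. Suppose that a time-invariant protocol satisfies
\begin{equation}\label{eq:full}
 \|\rme^{\sigma t(P-I)}-\Pi\|_{\ell^p(\pi)}\le M\rme^{-at},\quad t\ge0,
\end{equation}
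with $a>0$. Then it achieves the rate $a$. By variation of constants, it is also eISS with respect to $\A$ in the sense of~\cite{NMKZ}, for additive disturbances in $\ell^p(\pi)$ and arbitrary initial cell values in that space.
\end{remark}

\section{The gain operator and its dual}\label{sec:gain}

\subsection{Leader-follower networks}

A \emph{routing} is a nonnegative array $(W_{ij})_{i\ge2,j\ge1}$ with row sums one and $W_{ij}=0$ for $j\notin\NB_i$. In matrix products, $W$ means the square part $i,j\ge2$, and vectors are restricted to these indices.

A routing defines the network $\dot z=-z+Wz$, in which agent $1$ is a leader at rest at the origin. The functions $V_i=\alpha_i|z_i|$ satisfy $\mathrm D^+V_i\le-V_i+\sum_j\psi_{ij}V_j$ with
\[
 \Psi_W=(\psi_{ij})_{i,j\ge2},\qquad\psi_{ij}=\alpha_iW_{ij}/\alpha_j .
\]
This is a gain operator on $\ell^1$ as in~\cite{KMS,NMKZ}, except that we allow diagonal entries. Its powers have the norms
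\begin{equation}\label{eq:powers}
 \|\Psi_W^k\|=\sup_{j\ge2}\,(\alpha\trn W^k)_j/\alpha_j .
\end{equation}

\begin{definition}
We write $\theta=\theta(G,\alpha)$ for the infimum of $r(\Psi_W)$ over all routings for which $\Psi_W$ is bounded.
\end{definition}

The routing with $W_{ii}=1$ shows that $0\le\theta\le1$. The next lemma turns the absence of a good routing into a test vector. It uses the operator $(\MC v)_i:=\min_{j\in\NB_i}v_j$.

\begin{lemma}\label{lem:dual}
Let $0<\eta<\theta$, let $F\subset\N$ be finite and let $\varepsilon>0$. There is a finitely supported $v\ge0$ that vanishes on $F$ and satisfies
\[
 |v|_{1,\alpha}=1,\qquad|(v-\eta^{-1}\MC v)_+|_{1,\alpha}\le\varepsilon .
\]
\end{lemma}

\subsection{Round-trip times without slow modes}

If the round-trip time of a loop has the distribution $(f_n)$, then the modes of the loop are the reciprocals of the zeros of $1-\sum_nf_nz^n$. We need long round trips for which $z=1$ is the only zero in a given disc.

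\begin{lemma}\label{lem:renewal}
Let $0<\kappa<1$ and $m\in\N$. There is a probability distribution $(f_n)_{n\ge1}$ whose tails $q_n=\sum_{k>n}f_k$ satisfy
\[
 q_n\ge\min\{1,\kappa^{n-m}\},\quad n\ge0,
\]
and for which $Q(z)=\sum_{n\ge0}q_nz^n$ converges and has no zeros in $|z|<1/\kappa$.
\end{lemma}

\section{Optimal Rate Theorem}\label{sec:main}

\begin{theorem}\label{MT}
Let $G$ be a connected, locally finite, undirected graph on $\N$, let $\alpha$ be positive weights with sum one, and let $\sigma>0$. For the protocols of Definition~\ref{def:protocol}, the following hold.
\begin{enumerate}
\item[(a)] Every protocol has $E_1(t)=E_\infty(t)=1$ for all $t\ge0$.
\item[(b)] For $1<p<\infty$, every protocol satisfies
\[
 E_p(t)\ge\exp\bigl(-\sigma(1-\theta^{1/\bar p})t\bigr),\quad t\ge0 .
\]
\item[(c)] If $\theta<\eta<1$, there is a time-invariant protocol with a bounded number of cells per agent which, for every $1<p<\infty$, satisfies~\eqref{eq:full} with $a=\sigma(1-\eta^{1/\bar p})$ and some $M=M(p)$.
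\end{enumerate}
In particular, $a_1^*=a_\infty^*=0$ and
\begin{equation}\label{eq:main}
 a_p^*=\sigma\bigl(1-\theta^{1/\bar p}\bigr),\qquad1<p<\infty .
\end{equation}
\end{theorem}

\begin{IEEEproof}[Proof of (a)]
Let $F$ be finite with $\alpha(F)\ge1/2$. With $\mathsf k$ as in~\eqref{eq:poisson}, put $\varepsilon_i=\mathbb P(\mathsf k\ge\dist(i,F))$. Local finiteness gives $\varepsilon_i\to0$ as $i\to\infty$. A product of $k$ admissible matrices links only cells whose owners are at distance at most $k$.

For $x^0=\one_{\{i\}}/\alpha_i$ we have $\xa=1$ and $|x^0-\one|_{1,\alpha}\le2$. By~\eqref{eq:poisson}, $\langle\one_F,x(t)\rangle_\alpha\le\varepsilon_i$. Since $x(t)-\one$ has mean zero, $|x(t)-\one|_{1,\alpha}\ge2(\alpha(F)-\varepsilon_i)$. Letting $i\to\infty$ and then $F\uparrow\N$ gives $E_1(t)\ge1$.

For $x^0=\one-\one_F$ we have $\xa=1-\alpha(F)$, and the initial error in the supremum norm is $\alpha(F)$. By~\eqref{eq:poisson}, $x_i(t)\ge1-\varepsilon_i$. Thus $\sup_i(x_i(t)-\xa)\ge\alpha(F)$ and $E_\infty(t)\ge1$.
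\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)]
Fix a finite set $F$ and $\varepsilon>0$. If $\theta>0$, take $0<\eta<\theta$ and $v$ from Lemma~\ref{lem:dual}, and put
\[
 \rho=\eta^{1/\bar p},\quad u=v^{1/\bar p},\quad\delta=(v-\eta^{-1}\MC v)_+^{1/\bar p}.
\]
Subadditivity of $s\mapsto s^{1/\bar p}$ gives $u\le\delta+\rho^{-1}\MC u$. Hence every admissible $P$ satisfies
\begin{equation}\label{eq:sub}
 Pu\ge\MC u\ge\rho u-\delta .
\end{equation}
If $\theta=0$, take any finitely supported $v\ge0$ that vanishes on $F$ and has $|v|_{1,\alpha}=1$. Then~\eqref{eq:sub} holds with $\rho=0$ and $\delta=0$.

Let $P_1,\dots,P_k$ be admissible. They are positive contractions, so induction gives $P_k\cdots P_1u\ge\rho^ku-\delta_k$ with $|\delta_k|_{\bar p,\pi}\le k\varepsilon^{1/\bar p}$. We pair this inequality with $v^{1-1/\bar p}$, which has norm one in the dual space. For $x^0:=v^{1/p}$ and $y:=v^{1/p'}$ we obtain
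\[
 \langle y,P_k\cdots P_1x^0\rangle_\pi\ge\rho^k-k\varepsilon^{1/\bar p}.
\]
Indeed, if $\bar p=p$, then $u=x^0$. If $\bar p=p'$, then $u=y$, and we apply the argument to $P_1^*\cdots P_k^*$.

The last inequality holds for all admissible matrices, including those that the protocol assigns to $x^0$. By~\eqref{eq:poisson},
\[
 \langle y,x(t)\rangle_\alpha\ge\rme^{-\sigma(1-\rho)t}-\sigma t\varepsilon^{1/\bar p}.
\]
Put $\varepsilon_F=1-\alpha(F)$. As $|x^0|_{p,\alpha}=|y|_{p',\alpha}=1$, H\"older's inequality gives $0\le\xa\le\varepsilon_F^{1/p'}$ and $\langle y,\one\rangle_\alpha\le\varepsilon_F^{1/p}$. Therefore
\[
 E_p(t)\ge\frac{\rme^{-\sigma(1-\rho)t}-\sigma t\varepsilon^{1/\bar p}-\varepsilon_F}{1+\varepsilon_F^{1/p'}}.
\]
Now let $\varepsilon\to0$, $F\uparrow\N$ and, if $\theta>0$, $\eta\uparrow\theta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (c)]
We construct a \emph{circulation}, that is, flows $\Phi_{\xi\zeta}\ge0$ between cells with equal or adjacent owners, such that inflow and outflow agree at each cell. Their common value is the \emph{mass} of the cell. Cells of mass zero are discarded. We arrange that the cells of each agent $i$ have total mass $\Delta\alpha_i$ for a constant $\Delta$. Dividing the masses by $\Delta$ then gives weights $\pi$, and $P_{\xi\zeta}=\Phi_{\xi\zeta}/(\Delta\pi_\xi)$ is admissible. All flows pass through a \emph{hub} $o$, which is a cell of agent $1$.

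\emph{Step 1: Paths.}
Choose a routing $W$ and positive numbers $\eta_0,\kappa$ with $r(\Psi_W)<\eta_0<\kappa^2<\eta$. Put $\lambda=\eta^{-1/2}$, so that $1<\lambda<1/\kappa$. By~\eqref{eq:powers}, there is $C_0\ge1$ with
\begin{equation}\label{eq:decay}
 \alpha\trn W^k\le C_0\eta_0^k\,\alpha\trn,\quad k\ge0 .
\end{equation}
Put $H=C_0/(1-\eta_0)$ and fix an integer $\tau\ge6H$.

A \emph{path} of length $h\ge1$ is a sequence $\gamma=(i_0,\dots,i_{h-1})$ of agents other than $1$ with
\[
 W(\gamma):=W_{i_0i_1}\cdots W_{i_{h-2}i_{h-1}}W_{i_{h-1}1}>0 .
\]
Let $\omega(\gamma)=\alpha_{i_0}W(\gamma)$. By~\eqref{eq:decay}, the random walk with transition probabilities $W_{ij}$ reaches $1$ almost surely, and $\sum_{\gamma:h>k}\omega(\gamma)\le C_0\eta_0^k$. Consequently, for $i,j\ge2$,
\begin{gather}
 \sum_{\gamma:i_0=j}\omega(\gamma)=\alpha_j,\qquad\sum_\gamma\omega(\gamma)h\kappa^{-2h}<\infty,\label{eq:paths1}\\
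 \sum_\gamma\omega(\gamma)\,\#\{l:i_l=i\}=\sum_{k\ge0}(\alpha\trn W^k)_i\le H\alpha_i.\label{eq:paths2}
\end{gather}

\emph{Step 2: Cycles.}
Take $f$ and $q$ from Lemma~\ref{lem:renewal}, with $m$ to be fixed shortly. Let $\Delta=\sum_nnf_n=Q(1)>m$.

To a path $\gamma$ and an integer $n>2h+\tau$ we associate a directed cycle of $n$ cells, all of them new except $o$. After $o$ it visits $2h$ \emph{transit cells}, owned in turn by $i_{h-1},\dots,i_0,i_0,\dots,i_{h-1}$. It also has $n-2h-1$ \emph{waiting cells}. These are placed either in the middle and owned by $i_0$, or at the end and owned by agent $1$. Define
\begin{align*}
 \tau_\gamma&=\frac1{q_{2h+\tau}}\sum_{n>2h+\tau}(n-2h-1)f_n,\\
 c(\gamma,n)&=(1+\alpha_1)\frac{\Delta\,\omega(\gamma)}{\tau_\gamma\,q_{2h+\tau}}\,f_n .
\end{align*}
The number $c(\gamma,n)$ will be the flow around the cycle. Conditioning a random variable to exceed a threshold does not decrease its mean, so $\tau_\gamma\ge\max\{\tau,\Delta-2h-1\}$. We have
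\begin{gather}
 \sum_nc(\gamma,n)\le2\Delta\,\omega(\gamma)/\tau,\label{eq:c1}\\
 \sum_n(n-2h-1)c(\gamma,n)=(1+\alpha_1)\Delta\,\omega(\gamma).\label{eq:c2}
\end{gather}
Since $\Delta\le\tau_\gamma+2h+1$, we also have $\sum_\gamma c(\gamma,n)\le B_mf_n$, where
\[
 B_m=(1+\alpha_1)\sum_\gamma\frac{\omega(\gamma)}{q_{2h+\tau}}\Bigl(1+\frac{2h+1}{\tau_\gamma}\Bigr).
\]
As $m\to\infty$, each summand tends to $\omega(\gamma)$, and it is at most $\omega(\gamma)(2h+2)\kappa^{-2h-\tau}$. By~\eqref{eq:paths1} and dominated convergence, $B_m\to1-\alpha_1^2$. We fix $m$ with $B_m<1$.

The only remaining parameter is a large integer $N$. By~\eqref{eq:paths1} and~\eqref{eq:c2}, for each $2\le j\le N$ we can select finitely many pairs $(\gamma,n)$ with $i_0=j$ such that, summing over them,
\[
 A_j:=\sum(n-2h-1)c(\gamma,n)\ge\Delta\alpha_j .
\]
Only the selected cycles are used. Let $u_n\le B_mf_n$ be the sum of the flows around those of length $n$. Choose $n_N\ge N$ with $u_n=0$ for $n>n_N$.

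\emph{Step 3: Lanes.}
The agents $j>N$ are served by two shared lanes. Put $\nu_j=\Delta\alpha_j/\tau$ for $j>N$ and $\nu_j=0$ otherwise. Let $g\trn=\sum_{k\ge0}\nu\trn W^k$, so that
\begin{equation}\label{eq:g}
 g\trn=\nu\trn+g\trn W,\qquad\nu\le g\le H\Delta\alpha/\tau .
\end{equation}
Each agent $i\ge2$ receives two further transit cells $\cout_i$ and $\cin_i$. For $i,j\ge2$, we send the flow
\begin{itemize}
\item $g_iW_{i1}$ from $o$ to $\cout_i$, and from $\cin_i$ to $o$;
\item $g_iW_{ij}$ from $\cout_j$ to $\cout_i$, and from $\cin_i$ to $\cin_j$.
\end{itemize}
For $j>N$ we also send $\nu_j$ from $\cout_j$ to $\cin_j$. A fraction $s_j$ of it passes through a chain of $\tau$ waiting cells of agent $j$, and the rest goes directly. By~\eqref{eq:g}, inflow and outflow equal $g_i$ at both $\cout_i$ and $\cin_i$. At the hub, both equal $\sum_ig_iW_{i1}=\sum_j\nu_j$.

A round trip from $o$ through the lanes follows a path $\gamma$ backwards to its initial agent $j>N$, and returns along a path $\gamma'$ from $j$. Multiply the flow on its first link by the transition probabilities of its other links. The factors $g_i$ cancel, which leaves $\nu_jW(\gamma)W(\gamma')$ times $s_j$ or $1-s_j$. The length of the trip is $h+h'+1+\tau$ or $h+h'+1$, respectively. Let $d_n$ be the sum of these products over the trips of length $n$. Since $n\lambda^n\kappa^n$ is bounded, the Cauchy--Schwarz inequality and~\eqref{eq:paths1} give
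\begin{align}
 \sum_nn\lambda^nd_n&\le C\sum_{j>N}\alpha_j\Bigl(\sum_{\gamma:i_0=j}W(\gamma)\kappa^{-h}\Bigr)^2\nonumber\\
 &\le C\sum_{\gamma:i_0>N}\omega(\gamma)\kappa^{-2h}\longrightarrow0\label{eq:deep}
\end{align}
as $N\to\infty$. Here $C$ depends neither on $N$ nor on the $s_j\in[0,1]$. The total mass of the lanes, including their share of the hub, is $2\sum_ig_i+\sum_{j>N}\nu_j(1+\tau s_j)=\sum_nnd_n$.

\emph{Step 4: Exact weights.}
Let $\chi_i$ be the total mass of the transit cells of agent $i\ge2$. It does not depend on the $s_j$ or on where the waiting cells are placed. By~\eqref{eq:paths2}, \eqref{eq:c1} and~\eqref{eq:g},
\[
 \chi_i\le4H\Delta\alpha_i/\tau+2H\Delta\alpha_i/\tau\le\Delta\alpha_i .
\]
For $j>N$ put $s_j=1-\chi_j/(\Delta\alpha_j)$. For $2\le j\le N$ put $s_j=(\Delta\alpha_j-\chi_j)/A_j$, and split each selected cycle with $i_0=j$ into two copies. One carries the fraction $s_j$ of the flow and waits at $j$. The other carries the rest and waits at agent $1$. In both cases $s_j\in[0,1]$, and agent $j$ now has mass exactly $\Delta\alpha_j$.

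Finally, for each $n\le n_N$ we add a cycle of length $n$ through $o$, owned entirely by agent $1$, with flow $s_1(f_n-u_n)$. Put
\[
 \tilde f_n=u_n+s_1(f_n-u_n)\one_{\{n\le n_N\}}+d_n .
\]
The total mass of all cells is $\sum_nn\tilde f_n$. It equals $\Delta$ if we define $s_1$ by
\[
 (s_1-1)\sum_{n\le n_N}n(f_n-u_n)=\sum_{n>n_N}nf_n-\sum_nnd_n .
\]
As $N\to\infty$, the right-hand side tends to zero, while the sum on the left has lower limit at least $(1-B_m)\Delta$. Thus $s_1\to1$, and $s_1>0$ for large $N$. Agent $1$ then has the remaining mass $\Delta\alpha_1$, so we have an admissible matrix $P$. Apart from finitely many cells in total, each agent owns at most $\tau+2$ cells.

\emph{Step 5: The loop through the hub.}
The hub has mass $Z=\sum_n\tilde f_n$. The Markov chain $P$ started at $o$ first returns at time $n$ with probability $\tilde f_n/Z$. The generating function $R$ of this return time satisfies
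\[
 1-R(z)=\frac{1-z}{Z}\tilde Q(z),\quad\tilde Q(z)=\sum_n\tilde f_n\sum_{k=0}^{n-1}z^k .
\]
The last expression with $f$ in place of $\tilde f$ is $Q(z)$. Hence, for $|z|\le\lambda$,
\begin{align*}
 |\tilde Q(z)-Q(z)|\le{}&|s_1-1|\sum_nn\lambda^nf_n\\
 &+\sum_{n>n_N}n\lambda^nf_n+\sum_nn\lambda^nd_n .
\end{align*}
This tends to zero as $N\to\infty$, by~\eqref{eq:deep} and because $\lambda<1/\kappa$. The function $Q$ does not depend on $N$ and has no zeros in $|z|\le\lambda$. We fix $N$ so large that $\tilde Q$ has none either. Then
\begin{equation}\label{eq:nozero}
 R(z)\ne1\quad\text{for }|z|\le\lambda,\ z\ne1 .
\end{equation}
None of our choices depends on $p$.

\emph{Step 6: The spectrum.}
Fix $1<p<\infty$ and put $\rho=\eta^{1/\bar p}$, so that $1/\rho\le\lambda$. Write $Pw=Kw+w_oy$, where $y$ is the column of $P$ indexed by $o$, and $K$ is $P$ with that column set to zero.

Group the cells as follows: the hub, the other cells of the cycles, the cells $\cout_i$, the waiting cells of the lanes, and the cells $\cin_i$. Then $K$ is block triangular, and its first, second and fourth diagonal blocks are nilpotent. The fifth block is $W$, acting on $\ell^p(g)$ over the support of $g$. The third is its adjoint with respect to $g$.

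By~\eqref{eq:g}, $g_i/\alpha_i$ is bounded above and away from zero on the support of $g$, since only finitely many $i$ satisfy $i\le N$. Thus~\eqref{eq:decay} gives $g\trn W^k\le C'\eta_0^kg\trn$ there. By~\eqref{eq:jensen}, the fifth block has spectral radius at most $\eta_0^{1/p}$. By duality, the third has spectral radius at most $\eta_0^{1/p'}$. Hence $r(K)<\rho$.

Let $|z|\le1/\rho$. Then $I-zP$ is a rank-one perturbation of the invertible operator $I-zK$. It is invertible unless
\[
 1=z\bigl((I-zK)^{-1}y\bigr)_o=\sum_{n\ge1}z^n(K^{n-1}y)_o=R(z).
\]
By~\eqref{eq:nozero}, it is therefore invertible for $z\ne1$. Its inverse preserves $X_0=\ker\Pi$, because $\Pi(I-zP)=(1-z)\Pi$.

The operator $I-P$ is Fredholm of index zero. Every vector in its kernel is a multiple of $(I-K)^{-1}y$, so the kernel consists of the constants. Its range has codimension one and lies in $X_0$, and so equals $X_0$. Thus $I-P$ is invertible on $X_0$ too.

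We conclude that $r(P|_{X_0})<\rho$. Hence $\|P^k-\Pi\|\le M\rho^k$ for some $M$ and all $k\ge0$. Summing the exponential series gives~\eqref{eq:full} with $a=\sigma(1-\rho)$.
\end{IEEEproof}

\section{Applications}\label{sec:appl}

\subsection{Linear agents}

Consider agents $\dot x_i=Ax_i+u_i$ with $A\in\R^{n\times n}$. The cells now take values in $\R^n$, and the term $Aw_\xi$ is added to the right-hand side of~\eqref{eq:dyn}. Errors are measured from $\xa(t)=\rme^{At}\xa(0)$, and rates may be negative. Let $s(A)$ be the largest real part of an eigenvalue of $A$.

\begin{corollary}\label{cor:linear}
For $1\le p\le\infty$, the optimal rate for these agents is $a_p^*-s(A)$. In particular, a protocol satisfying~\eqref{eq:source} with $a>0$ for all bounded initial states exists if and only if $A$ is Hurwitz.
\end{corollary}

\begin{IEEEproof}
Each coordinate of $\rme^{-At}w$ solves~\eqref{eq:dyn}. Hence the protocols of Theorem~\ref{MT}(c), or $P=I$ if $a_p^*=0$, achieve every rate below $a_p^*-s(A)$.

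Conversely, a real invariant line or plane of an eigenvalue with real part $s(A)$ contains a unit vector $e$ with $|\rme^{At}e|\ge c\,\rme^{s(A)t}$ for all $t\ge0$ and some $c>0$. Restricting a protocol to initial states $(x_i^0e)_i$ with scalar $x_i^0$ defines a scalar protocol. By Theorem~\ref{MT}(a) and~(b), the worst-case error is at least $c\,\rme^{(s(A)-a_p^*)t}$.
\end{IEEEproof}

\begin{remark}
For single integrators, the gains $P_{ij}=\alpha_ja_{ij}$ of~\cite{NMKZ} give $E_p(t)=1$ also for $1<p<\infty$. Indeed, for $x^0=\one_{\{i\}}$ we have $x_i(t)\ge\rme^{-\sigma t\alpha(\NC_i)}$, so
\[
 E_p(t)\ge\bigl(\rme^{-\sigma t\alpha(\NC_i)}-\alpha_i\bigr)\big/\bigl(1+\alpha_i^{1/p'}\bigr).
\]
By local finiteness, $\alpha(\NC_i)\to0$ as $i\to\infty$.

There is no conflict with the consensus theorem of~\cite[Sec.~VI-B]{NMKZ}. Its error system is posed on all of $\ell^1$, and summing the error equations shows that $\sum_ie_i$ is constant. That system is thus never eISS with respect to $\{e=0\}$, so the hypotheses of that theorem cannot be met as stated. The general small-gain theorem of~\cite{NMKZ} is not affected.
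\end{remark}

\subsection{Protocols without auxiliary variables}

Symmetric coupling does give exponential consensus when $\theta<1$, provided that both the gains and the norm are changed.

\begin{corollary}\label{cor:static}
For single integrators and $1<p<\infty$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some protocol achieves a positive rate.
\item[(ii)] Some routing satisfies the small-gain condition $r(\Psi_W)<1$.
\item[(iii)] Some time-invariant protocol with one cell per agent and $\alpha_iP_{ij}=\alpha_jP_{ji}$ achieves a positive rate.
\end{enumerate}
\end{corollary}

The proof is given in the Appendix.

\subsection{Optimal graphs of bounded degree}

Suppose now that the graph may be designed too. Number the agents so that $\alpha_1\ge\alpha_2\ge\cdots$, and let $T(n)=\sum_{i\ge n}\alpha_i$. Define
\[
 \beta:=\sup\Bigl\{\beta'\ge0:\ \sup_{l,n\in\N}\frac{l^{\beta'}T(ln)}{T(n)}<\infty\Bigr\}\in[0,\infty].
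\]
Up to sign, this is the upper Matuszewska index of $T$; see~\cite{BGT}.

\begin{theorem}\label{thm:degree}
Let $\alpha$ be nonincreasing, let $d\ge3$ and put $b=d-1$. The minimum of $\theta(G,\alpha)$ over all connected graphs on $\N$ of degree at most $d$ is $b^{-\beta}$. It is attained by the tree in which the children of $i$ are $b(i-1)+2,\dots,bi+1$. Hence, for $1<p<\infty$,
\[
 \max_Ga_p^*=\sigma\bigl(1-(d-1)^{-\beta/\bar p}\bigr).
\]
\end{theorem}

The proof is also in the Appendix. For $\alpha_i\propto i^{-s}$ with $s>1$ we have $\beta=s-1$. For instance, if $s=2$, $d=3$ and $p=2$, the optimal rate is $\sigma(1-1/\sqrt2)$. For $\alpha_i\propto1/(i\log^2(i+1))$, the tail $T(n)$ has order $1/\log n$, so $\beta=0$. With these weights, every protocol on every connected graph of bounded degree has $E_p(t)=1$ for all $p$ and $t$.

\section{Conclusions}\label{sec:concl}

For balanced diffusive protocols, the infimum of the spectral radii of leader-follower gain operators determines the optimal rate of weighted average consensus. For single integrators, neither the weighted $\ell^1$ estimate~\eqref{eq:source} nor its analogue in the supremum norm can hold with a positive rate, while for $1<p<\infty$ the limit is~\eqref{eq:main}. We do not claim that this supremum is attained. Our nearly optimal protocols are designed with knowledge of the whole network, and their overshoot and number of cells may grow as the rate approaches the limit. Protocols with negative gains or without balance are not covered.

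\appendix

\subsection{Proof of Lemma~\ref{lem:dual}}

Suppose that the claim fails. With $C=1/\varepsilon$, homogeneity gives
\begin{equation}\label{eq:hardy}
 |v|_{1,\alpha}\le C\,|(v-\eta^{-1}\MC v)_+|_{1,\alpha}
\end{equation}
for all finitely supported $v\ge0$ that vanish on $F$. We may enlarge $F$ to a ball around agent $1$.

Let $\mathcal K$ be the set of nonnegative arrays $\phi=(\phi_{ij})$, indexed by $i\notin F$ and $j\in\NB_i$, with $\mu_i:=\sum_j\phi_{ij}\le C\alpha_i$. It is convex, and compact in the product topology. For $j\notin F$, the function
\[
 L_j(\phi)=\mu_j-\eta^{-1}\sum_{i\notin F}\phi_{ij}-\alpha_j
\]
is affine and, by local finiteness, continuous. For $v$ as above,
\begin{align*}
 \max_{\phi\in\mathcal K}\sum_jv_jL_j(\phi)
 &=\max_{\phi\in\mathcal K}\sum_{i,j}\phi_{ij}(v_i-\eta^{-1}v_j)-|v|_{1,\alpha}\\
 &=C|(v-\eta^{-1}\MC v)_+|_{1,\alpha}-|v|_{1,\alpha},
\end{align*}
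which is nonnegative by~\eqref{eq:hardy}. For finite $J\subset\N\setminus F$, the compact convex set $\{(L_j(\phi))_{j\in J}:\phi\in\mathcal K\}$ therefore cannot be strictly separated from $\R_+^J$, so it meets $\R_+^J$. By compactness, some $\phi\in\mathcal K$ has $L_j(\phi)\ge0$ for all $j\notin F$.

For this $\phi$ we have $\alpha_i\le\mu_i\le C\alpha_i$. Put $W_{ij}=\phi_{ij}/\mu_i$ for $i\notin F$. Then $\sum_{i\notin F}\mu_iW_{ij}\le\eta\mu_j$ for $j\notin F$. Hence the $k$th power of the diagonal block of $\Psi_W$ on $\N\setminus F$ has norm at most $C\eta^k$.

Route each $i\in F\setminus\{1\}$ to a neighbor closer to agent $1$. Then $\Psi_W$ is block triangular, its block on $F\setminus\{1\}$ is nilpotent, and its off-diagonal block has finitely many nonzero entries. Thus $\theta\le r(\Psi_W)\le\eta$, a contradiction.

\subsection{Proof of Lemma~\ref{lem:renewal}}

Put $c_n=\min\{1,\kappa^{n-m}\}$ for $n\ge0$, and define $q_n$ by
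\[
 Q(z)=\sum_{n\ge0}q_nz^n:=\exp\Bigl(\sum_{n\ge1}\frac{c_n}{n}z^n\Bigr).
\]
This form is suggested by Sparre Andersen's formula for ladder epochs~\cite[Ch.~XII]{Feller}. The function $Q$ is analytic and has no zeros in $|z|<1/\kappa$. In particular, $q_n\to0$. We have $q_0=1$, and differentiation gives
\[
 nq_n=\sum_{k=1}^nc_kq_{n-k}.
\]
Since $c_kc_{n-k}\ge c_n$, induction yields $q_n\ge c_n$. Put $f_n=q_{n-1}-q_n$. Subtracting consecutive recurrences gives
\[
 nf_n=q_{n-1}-c_n+\sum_{k=1}^{n-1}c_kf_{n-k}.
\]
As $q_{n-1}\ge c_{n-1}\ge c_n$, a second induction yields $f_n\ge0$. Thus $f$ is a probability distribution with tails $q_n$.

\subsection{Proof of Corollary~\ref{cor:static}}

Theorem~\ref{MT}(b) shows that (i) implies (ii), and (iii) trivially implies (i). Assume (ii). We use a standard Poincar\'e argument.

The vector $g\trn=\sum_{k\ge0}\alpha\trn W^k$ satisfies $\alpha\le g\le H\alpha$ for some $H\ge1$. Also $g\trn W=g\trn-\alpha\trn\le(1-1/H)g\trn$, so $\|W\|_{\ell^2(g)}<1$ by~\eqref{eq:jensen}. For $i,j\ge1$ let $c_{ij}=g_iW_{ij}+g_jW_{ji}$, where $g_1W_{1j}:=0$. With $L=\max\{2H,1/\alpha_1\}$ we have $\sum_jc_{ij}\le L\alpha_i$. Hence $P_{ij}=c_{ij}/(L\alpha_i)$, $i\ne j$, extends to an admissible matrix with $\alpha_iP_{ij}=\alpha_jP_{ji}$.

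For $x\in\ell^2(\alpha)$ put $z=(x_i-x_1)_{i\ge2}$. By Jensen's inequality,
\begin{align*}
 L\langle x,(I-P)x\rangle_\alpha&=\sum_{i\ge2,\,j\ge1}g_iW_{ij}(x_i-x_j)^2\\
 &\ge|z-Wz|_{2,g}^2\ge(1-\|W\|_{\ell^2(g)})^2|z|_{2,g}^2 .
\end{align*}
Since $|z|_{2,g}\ge|x-x_1\one|_{2,\alpha}\ge|x-\Pi x|_{2,\alpha}$, estimate~\eqref{eq:full} holds for $p=2$ and some $a>0$. The operator in~\eqref{eq:full} has norm at most $2$ for $p=1$ and $p=\infty$. The Riesz--Thorin theorem now gives a positive rate for every $1<p<\infty$.

\subsection{Proof of Theorem~\ref{thm:degree}}

\emph{Lower bound.} Let $G$ have degree at most $d$. If $\theta=1$, there is nothing to prove. Otherwise let $\theta<\eta<1$, and choose a routing with $\alpha\trn W^k\le C\eta^k\alpha\trn$ for all $k$. Let $n\ge2$ and $F=\{1,\dots,n-1\}$. If $\dist(i,F)>k$, then $(W^k\one_{\N\setminus F})_i=1$. Therefore
\[
 \alpha(\{i:\dist(i,F)>k\})\le\alpha\trn W^k\one_{\N\setminus F}\le C\eta^kT(n).
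\]
A ball of radius $k$ has at most $1+d(b^k-1)/(b-1)\le3b^k$ vertices. As $\alpha$ is nonincreasing, the left-hand side is at least $T(3b^kn)$. Using the case $n=2$ to cover $n=1$, we get $T(6b^kn)\le C\eta^kT(n)$ for all $k$ and $n$. By monotonicity of $T$, this implies $\beta\ge\log_b(1/\eta)$. Letting $\eta\downarrow\theta$ gives $\theta\ge b^{-\beta}$.

\emph{Upper bound.} Since $\theta\le1$, we may assume $\beta>0$. Take $0<\beta'<\beta$, so that $T(ln)\le Cl^{-\beta'}T(n)$ for all $l,n$. Choose $l_0$ with $Cl_0^{-\beta'}\le1/2$. Then
\[
 T(n)\le2\bigl(T(n)-T(l_0n)\bigr)\le2l_0n\alpha_n .
\]
Since also $l\,n\,\alpha_{2ln}\le T(ln)$, we obtain
\[
 \alpha_{2ln}\le2l_0C\,l^{-1-\beta'}\alpha_n,\quad l,n\in\N .
\]
On the tree, route every agent to its parent. An agent $i\ge2$ has $b^k$ descendants in generation $k$. Their indices are at least $i$, so $\|\Psi_W\|\le b$. Their indices are also at least $b^k(i-1)\ge b^ki/2$. For $k\ge2$ and $l=\lfloor b^k/4\rfloor$, formula~\eqref{eq:powers} thus gives
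\[
 \|\Psi_W^k\|\le b^k\sup_{i\ge2}\frac{\alpha_{2li}}{\alpha_i}\le C'b^{-k\beta'}.
\]
Hence $\theta\le b^{-\beta'}$, and we let $\beta'\uparrow\beta$. The formula for the rate follows from~\eqref{eq:main}.

\begin{thebibliography}{99}

\bibitem{NMKZ} N.~Noroozi, A.~Mironchenko, C.~Kawan, and M.~Zamani, ``Small-gain theorem for stability, cooperative control and distributed observation of infinite networks,'' arXiv:2002.07085, 2020.

\bibitem{KMS} C.~Kawan, A.~Mironchenko, A.~Swikir, N.~Noroozi, and M.~Zamani, ``A Lyapunov-based small-gain theorem for infinite networks,'' \emph{IEEE Trans. Autom. Control}, vol.~66, 2021.

\bibitem{BJMP} B.~Bamieh, M.~R. Jovanovi\'c, P.~Mitra, and S.~Patterson, ``Coherence in large-scale networks: Dimension-dependent limitations of local feedback,'' \emph{IEEE Trans. Autom. Control}, vol.~57, 2012.

\bibitem{TBS} E.~Tegling, B.~Bamieh, and H.~Sandberg, ``Scale fragilities in localized consensus dynamics,'' arXiv:2203.11708, 2022.

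\bibitem{OZ} S.~Olesker-Taylor and L.~Zanetti, ``Geometric bounds on the fastest mixing Markov chain,'' arXiv:2111.05816, 2021.

\bibitem{DHN} P.~Diaconis, S.~Holmes, and R.~M. Neal, ``Analysis of a nonreversible Markov chain sampler,'' \emph{Ann. Appl. Probab.}, vol.~10, 2000.

\bibitem{CLP} F.~Chen, L.~Lov\'asz, and I.~Pak, ``Lifting Markov chains to speed up mixing,'' in \emph{Proc. 31st ACM Symp. Theory of Computing}, 1999.

\bibitem{JSS} K.~Jung, D.~Shah, and J.~Shin, ``Distributed averaging via lifted Markov chains,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.

\bibitem{ATS} S.~Apers, F.~Ticozzi, and A.~Sarlette, ``Lifting Markov chains to mix faster: Limits and opportunities,'' arXiv:1705.08253, 2017.

\bibitem{LS} G.~F. Lawler and A.~D. Sokal, ``Bounds on the $L^2$ spectrum for Markov chains and Markov processes: A generalization of Cheeger's inequality,'' \emph{Trans. Amer. Math. Soc.}, vol.~309, 1988.

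\bibitem{FS} M.~Farber and L.~Strauss, ``Spectra of infinite graphs with summable weight functions,'' arXiv:2206.07688, 2022.

\bibitem{EL} A.~Eberle and F.~L\"orler, ``Non-reversible lifts of reversible diffusion processes and relaxation times,'' arXiv:2402.05041, 2024.

\bibitem{GRW} M.~Gao, G.~O. Roberts, and A.~Q. Wang, ``Limitations of nonreversible lifts for subgeometric diffusions,'' arXiv:2611.18548, 2026.

\bibitem{BGT} N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels, \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{Feller} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd~ed. Wiley, 1971.

\end{thebibliography}

\end{document}
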